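# Gaussian Process Optimization: How Many Evaluations Is an Eigenvector Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare function evaluations with arbitrary linear measurements, such as eigenvector coefficients, for a known Gaussian process prior on a finite decision set. A policy that makes $n$ linear measurements in $B$ rounds can be simulated with $O(nB\varepsilon^{-2}\log(2/\varepsilon))$ exact evaluations, up to an expected uniform error of $\varepsilon$ times the expected supremum norm of the centered process. For simple regret this count is optimal up to the logarithm, provided $B$ and $\varepsilon^{-2}$ are at most a small multiple of $n/\log n$. If the $n$ measurements are fixed in advance, $4n$ exact evaluations match their uniform reconstruction error within a factor $2$ and their simple regret within a factor $7.5$. None of these bounds depends on the kernel or on the size of the decision set. The simulation also works with noisy evaluations, at the price of an additive term.

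## 1 Introduction

An expensive objective can usually be probed only one point at a time. Its Gaussian process model is easiest to analyze in the eigenbasis of the kernel, where the coordinates are independent but cannot be observed directly. Srinivas, Krause, Kakade and Seeger [1] connect the two. They bound regret by the maximal information gain, and they bound that gain by letting the learner measure eigenvectors. Later work has sharpened the estimates of the gain and supplied general regret lower bounds [2, 3]. The relaxation itself raises a converse question: how much of what eigenvector measurements achieve can a real experiment achieve?

Approximation theory studies this question as the power of function values [4, 5]. For mean squared error, a constant multiple of $n$ points suffices [6, 7]. Novak and Woźniakowski [4] ask what happens to the Gaussian average case in other $L_p$ norms. Optimization calls for the uniform norm. There the general worst-case comparison loses a factor $\sqrt n$ [8], while greedy selection preserves polynomial decay rates of the largest posterior variance [9]. Passing from that variance to the supremum of a sample path by a union bound costs a further $\sqrt{\log|D|}$ on a decision set $D$. For strings or graphs, this is a power of their description length.

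We show that the exchange rate is governed by the number of rounds of adaptivity. A greedy information gain rule simulates any $B$-round policy with about $B/\varepsilon^2$ evaluations per measurement (Theorem 1). A kernel on strings shows that this many are needed, in the range given in the abstract (Theorem 2). For fixed measurements and exact evaluations we obtain multiplicative guarantees with small constants (Theorem 3). These answer the question of [4] for continuous processes on compact metric spaces, for every $1\le p\le\infty$.

Several tools are borrowed. The stopping argument in Theorem 1 resembles correlation rounding [10]. The example in Theorem 2 hides later stages behind earlier ones, in the spirit of [11], and its analysis uses the method of mixtures [12]. Theorem 3 rests on the maximal volume principle [13], and the unweighted form of our Lemma 1 may well be known. The step that removes $|D|$ there is to apply the principle to all pairs of points, each normalized by its own target error.

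## 2 Analysis of Evaluation Designs

Let $D$ be finite and let $f\sim GP(\mu_0,k)$, with $\mu_0$ and $k$ known. Write
$$f(x)=\mu_0(x)+\langle\phi_x,g\rangle ,$$
where $g$ is a standard Gaussian vector in a Euclidean space $H$. An *evaluation* at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. It is *exact* if $\sigma=0$. A *linear measurement* returns $\langle u,g\rangle$, without noise, for any chosen $u\in H$. This covers every linear combination of values of $f$. Since $H$ may be larger than the span of the $\phi_x$, it also covers jointly Gaussian side information.

An *$(n,B)$-policy* makes at most $n$ linear measurements in $B$ rounds and then produces an output. Each round is chosen from the earlier answers and a private random seed. If the output is a point $X$, its *simple regret* is $\mathbb E[\max f-f(X)]$. The scale of the problem is
$$W=\mathbb E\|f-\mu_0\|_\infty .$$
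We write $P_V$ for the orthogonal projection onto a subspace $V$, and $s_V(\psi)=\|\psi-P_V\psi\|$. Thus $s_V(\psi)$ is the posterior standard deviation of $\langle\psi,g\rangle$ after all directions in $V$ have been measured. Logarithms are natural.

Our designs are built from the *contrasts*
$$\Psi=\{\phi_x\pm\phi_y:\ x,y\in D\},\qquad b(\psi)^2=\|\psi\|^2+2\sigma^2 .$$
The *experiment* for a contrast makes two evaluations, at $x$ and $y$, and records their centered sum or difference.

To describe the simulation, enlarge $H$ to an orthogonal sum $\mathcal H=H\oplus H'\oplus\mathrm{span}(\nu_1,\nu_2,\dots)$. Here $H'$ is a copy of $H$, and the $\nu_j$ are a sufficiently long finite list of orthonormal vectors. Extend $g$ to a standard Gaussian vector $G$ on $\mathcal H$ whose $\nu_j$-coordinate is the standardized noise of the $j$th experiment. That experiment reveals $\langle\psi+\sqrt2\sigma\nu_j,G\rangle$, and we call $\psi+\sqrt2\sigma\nu_j$ its vector. For $0<\delta<1$ define the isometry
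$$\iota u=\sqrt{1-\delta^2}\,u+\delta u' ,$$
where $u'\in H'$ is the copy of $u\in H$.

```
Algorithm 2.1: SIMULATE(π, η)

δ² ← η²/8,   τ ← η²/(16B),   V ← {0}
for t ← 1 to B
    U_t ← span of the vectors requested by π in rounds 1,...,t
    while some ψ in Ψ has ‖(P_{V+ιU_t} − P_V)ψ‖² > τ b(ψ)²
        schedule the experiment for ψ, and add its vector to V
    V_t ← V,   Ṽ_t ← V + ιU_t
    run the scheduled experiments
    Z_t ← Δ_t G + (I − Δ_t) ξ_t
    answer each request u of round t with Σ_{j≤t} ⟨ιu, Δ̃_j Z_j⟩
return the output of π
```

Figure 1: Simulation of a policy $\pi$. Here $V_0=\tilde V_0=\{0\}$, $\Delta_t=P_{V_t}-P_{V_{t-1}}$ and $\tilde\Delta_t=P_{\tilde V_t}-P_{\tilde V_{t-1}}$. The $\xi_t$ are independent standard Gaussian vectors on $\mathcal H$, drawn by the algorithm. The experiments determine $\Delta_tG$.

The inner loop keeps sampling while the requested measurements would still say something appreciable about some contrast. The algorithm then invents answers, and the policy in effect runs on a slightly different function.

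**Theorem 1** *There are universal constants $C,C_0\ge1$ with the following property. Take any Gaussian prior on a finite set $D$, any $\sigma\ge0$, any $(n,B)$-policy $\pi$ and any $0<\varepsilon\le1$. Algorithm 2.1 with $\eta=\varepsilon/C_0$ makes at most*
$$C\,nB\,\varepsilon^{-2}\log(2/\varepsilon)$$
*evaluations, in $B$ batches. Its answers are the exact measurements of a standard Gaussian vector $\tilde g$ that is independent of the seed of $\pi$. The function $\tilde f(x)=\mu_0(x)+\langle\phi_x,\tilde g\rangle$ satisfies*
$$\mathbb E\|\tilde f-f\|_\infty\le\varepsilon\Big(W+\sigma\sqrt{2\log(2|D|)}\Big).\tag{1}$$
*In particular, its simple regret exceeds that of $\pi$ by at most the right side of (1).*

The same conclusion holds for any loss that is 1-Lipschitz in $f$ under the uniform norm. Optimization alone already forces the dependence on $n$, $B$ and $\varepsilon$, apart from the logarithm.

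**Theorem 2** *Let $0<\varepsilon\le1/5$, and let $q,B$ be positive integers with $n=qB\ge3$, $q\ge300\log n$ and $n\ge12\varepsilon^{-2}\log n$. There is a centered Gaussian process on the binary strings of length $n$, and an $(n,B)$-policy $\pi$ that measures only eigenvectors of its covariance matrix, such that the following holds. Every adaptive, randomized procedure that makes at most*
$$\frac{nB}{1250\,\varepsilon^2}$$
*exact evaluations has simple regret exceeding that of $\pi$ by more than $\varepsilon W$.*

For fixed $\varepsilon\le1/5$, take $q$ of order $\log n$. The worst-case cost of matching $n$ fully adaptive measurements within $\varepsilon W$ then lies between $\Omega(n^2/\log n)$ and $O(n^2)$ exact evaluations.

The guarantee (1) is additive. When the measurements are fixed in advance, the error can be compared with their own error, however small that is. For a subspace $U\subseteq H$, let $\mu_U$ be the posterior mean after measuring $U$. Let
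$$r(U)=\mathbb E[\max f-\max\mu_U]$$
be the simple regret of the best recommendation. For $S\subseteq D$, the symbols $s_S$, $\mu_S$ and $r(S)$ refer to exact evaluations on $S$, that is, to $\mathrm{span}\{\phi_x:x\in S\}$.

**Theorem 3** *Take any Gaussian prior on a finite set $D$, a subspace $U$ of dimension at most $n$, and an integer $m\ge n\ge1$. Put*
$$\kappa=\frac{m+1}{m+1-n}.$$

*(a) Some set $S$ of at most $m$ points has $s_S(\phi_x)\le\kappa\,s_U(\phi_x)$ for all $x\in D$. The constant $\kappa$ is best possible for every $m$ and $n$.*

*(b) Some set $S$ of at most $2m$ points has $s_S(\psi)\le\kappa\,s_U(\psi)$ for all $\psi\in\Psi$. For this set,*
$$\mathbb E\|f-\mu_S\|_\infty\le\kappa\,\mathbb E\|f-\mu_U\|_\infty,
\qquad
r(S)\le\frac{r(U)}{1-\sqrt{1-\kappa^{-2}}}.\tag{2}$$

With $m=2n-1$, the two factors in (2) are $2$ and $4+2\sqrt3<7.5$. For $m\ge2n$ they are $1+O(n/m)$ and $1+O(\sqrt{n/m})$.

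Since $|D|$ does not appear, the reconstruction bound needs no discretization. Define the error of a posterior mean $\mu$ as $(\mathbb E\|f-\mu\|_{L_p}^p)^{1/p}$ for $p<\infty$, and as $\mathbb E\|f-\mu\|_\infty$ for $p=\infty$. Let $e_p^{\rm eval}(n)$ and $e_p^{\rm lin}(n)$ be its infima over at most $n$ fixed exact evaluations and at most $n$ fixed linear measurements.

**Corollary 1** *Let $f$ be a Gaussian process with continuous paths on a compact metric space that carries a finite Borel measure. For all $1\le p\le\infty$ and $m\ge n\ge1$,*
$$e_p^{\rm eval}(2m)\le\frac{m+1}{m+1-n}\;e_p^{\rm lin}(n).$$

We give two examples on finite sets, using $r(S)\le\mathbb E\|f-\mu_S\|_\infty$.

First consider Bayesian linear regression with $n$ basis functions, plus an independent centered Gaussian model error $h$ of known covariance. Measuring the $n$ weights leaves exactly $h$. Hence $4n$ exact evaluations give simple regret at most $2\,\mathbb E\|h\|_\infty$, whatever the basis and the prior scale of the weights. An adversarial model error, by contrast, can be amplified by nearly $\sqrt n$ [14].

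Next suppose $f=\sum_i\sqrt{\lambda_i}\,g_i\varphi_i$, with independent standard normal $g_i$ and $|\varphi_i|\le1$. Measuring $g_1,\dots,g_n$ leaves the tail of the series. Hence $4n$ exact evaluations give simple regret at most $2\sum_{i>n}\sqrt{\lambda_i}$, with no regularity assumption on the $\varphi_i$.

## 3 Proofs

We use two comparison theorems. In both, the index set is finite.

*Sudakov–Fernique* [15, Theorem 2.2.3]. Let $X,Y$ be Gaussian vectors with equal means. If $\mathrm{Var}(X_a-X_c)\le\mathrm{Var}(Y_a-Y_c)$ for all $a,c$, then $\mathbb E\max X\le\mathbb E\max Y$.

*Talagrand* [16]; see also [17, Section 8.6]. Let $Y$ be a centered Gaussian vector and $X$ a centered random vector. Suppose that
$$\mathbb E e^{\lambda(X_a-X_c)}\le e^{\lambda^2\mathrm{Var}(Y_a-Y_c)/2}$$
for all $a,c$ and all real $\lambda$. Then $\mathbb E\max X\le C_0\,\mathbb E\max Y$, for a universal constant $C_0\ge1$.

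**Proof of Theorem 1.**

*Number of evaluations.* For fixed subspaces $V\perp H'$ and $U\subseteq H$, let $J(V,U)$ be the mutual information between $P_VG$ and $P_{\iota U}G$. This is a deterministic function of the two subspaces. It is nonnegative and nondecreasing in each of them.

For an orthonormal basis $(u_i)$ of $U$, the variables $\langle\iota u_i,G\rangle$ have covariance $I$. Given $P_VG$, their covariance is at least $\delta^2I$, because the $H'$-component of $G$ is independent of the other components. So $J(V,U)\le n\log(1/\delta)$ throughout every run.

Put $Q=P_{V+\iota U}-P_V$, and suppose the inner loop adds $w=\psi+\sqrt2\sigma\nu_j$. The new vector $\nu_j$ is orthogonal to $V+\iota U$, so $Qw=Q\psi$. By the chain rule, $J$ increases by
$$\log\frac{s_V(w)}{s_{V+\iota U}(w)}
=-\frac12\log\Big(1-\frac{\|Qw\|^2}{s_V(w)^2}\Big)
\ge\frac{\|Q\psi\|^2}{2\,b(\psi)^2}>\frac\tau2 .$$
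There are therefore at most $n\tau^{-1}\log\delta^{-2}$ experiments, and at most
$$32\,nB\,\eta^{-2}\log(8/\eta^2)$$
evaluations. This gives the stated count. The inner loop uses no observed values from the current round, so each round is one batch.

*The simulated function.* Set $V_{B+1}=\tilde V_{B+1}=\mathcal H$. Define $\Delta_{B+1}$, $\tilde\Delta_{B+1}$ and $Z_{B+1}$ by the formulas of Figure 1; they are used only in the analysis. Let $\mathcal F_t$ be generated by the seed of $\pi$ and $Z_1,\dots,Z_t$. Both sequences of subspaces are nested, and $V_t,\tilde V_t$ are $\mathcal F_{t-1}$-measurable.

We claim that, given $\mathcal F_t$, the vector $G-P_{V_t}G$ is standard Gaussian on $V_t^\perp$. This holds for $t=0$. Suppose it holds for $t-1$. Given $\mathcal F_{t-1}$, the vectors $\Delta_tG$, $G-P_{V_t}G$ and $\xi_t$ are then independent standard Gaussians on their respective spaces. Thus $Z_t$ is conditionally standard Gaussian on $\mathcal H$ and conditionally independent of $G-P_{V_t}G$. This proves the claim. It also shows that $Z_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$.

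We have $G=\sum_{t=1}^{B+1}\Delta_tZ_t$. Define
$$\tilde G=\sum_{t=1}^{B+1}\tilde\Delta_tZ_t,\qquad \tilde g=\iota^{\top}\tilde G .$$
For every $a\in\mathcal H$ we have $\sum_t\|\tilde\Delta_ta\|^2=\|a\|^2$ on every run. Successive conditioning gives
$$\mathbb E\big[e^{\langle a,\tilde G\rangle-\|a\|^2/2}\,\big|\,\mathcal F_0\big]=1 .$$
Hence $\tilde G$ and $\tilde g$ are standard Gaussian and independent of the seed.

If $u$ is requested in round $t$, then $\iota u\in\tilde V_t$, so $\tilde\Delta_j\iota u=0$ for $j>t$. The answer given is therefore $\langle\iota u,\tilde G\rangle=\langle u,\tilde g\rangle$.

*The error.* Put $Q_t=P_{\tilde V_t}-P_{V_t}$. Then $Q_0=Q_{B+1}=0$ and $\tilde\Delta_t-\Delta_t=Q_t-Q_{t-1}$. For $\psi\in\Psi$,
$$\langle\psi,\tilde g-g\rangle=\sum_{t=1}^{B+1}\langle c_t,Z_t\rangle,
\qquad
c_t=\tilde\Delta_t(\iota\psi-\psi)+(Q_t-Q_{t-1})\psi .$$
The stopping rule gives $\|Q_t\psi\|^2\le\tau b(\psi)^2$ for $1\le t\le B$. Also,
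$$\|\iota\psi-\psi\|^2=2\big(1-\sqrt{1-\delta^2}\big)\|\psi\|^2\le2\delta^2\|\psi\|^2 .$$
By the triangle inequality,
$$\Big(\sum_t\|c_t\|^2\Big)^{1/2}\le\big(\sqrt2\,\delta+2\sqrt{B\tau}\big)\,b(\psi)=\eta\,b(\psi).$$
Each $c_t$ is $\mathcal F_{t-1}$-measurable, so for all real $\lambda$,
$$\mathbb E\,e^{\lambda\langle\psi,\tilde g-g\rangle}\le e^{\lambda^2\eta^2b(\psi)^2/2}.\tag{3}$$

On the index set $\{+,-\}\times D$, let
$$X_{\pm,x}=\pm\big(\tilde f(x)-f(x)\big),\qquad
Y_{\pm,x}=\eta\big(\pm\langle\phi_x,g\rangle+\sigma\zeta_{\pm,x}\big),$$
where the $\zeta_{\pm,x}$ are standard normal and independent of each other and of $g$. Between two distinct indices, the increment of $Y$ has variance $\eta^2b(\psi)^2$ for the corresponding contrast $\psi$. By (3) and Talagrand's theorem,
$$\mathbb E\|\tilde f-f\|_\infty\le C_0\,\mathbb E\max Y\le C_0\eta\Big(W+\sigma\sqrt{2\log(2|D|)}\Big),$$
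which is (1).

Finally, $\tilde f$ and the output have the same joint law as $f$ and the output in a true run of $\pi$. Since $\mathbb E\max\tilde f=\mathbb E\max f$, the simple regret increases by at most $\mathbb E\|\tilde f-f\|_\infty$. ∎

**Proof of Theorem 2.**

*The process.* Put $a=1/(5\varepsilon)\ge1$. The assumptions give $n\ge300a^2\log n\ge300$. Write a string as $x=(x_1,\dots,x_B)$, with blocks $x_\ell\in\{\pm1\}^q$, and let $x_{<\ell}$ be its first $\ell-1$ blocks. Attach a vector $g_v\sim N(0,I_q)$ to every prefix $v$ of fewer than $B$ blocks, and a variable $z_x\sim N(0,1)$ to every string, all independent. Define
$$f(x)=\sum_{\ell=1}^B\langle g_{x_{<\ell}},x_\ell\rangle+a\sqrt n\,z_x .$$
There are $2^n$ values, each of variance at most $2a^2n$. Hence
$$W\le2a\sqrt{n(n+1)\log2}\le1.67\,an,\qquad \varepsilon W\le0.334\,n.\tag{4}$$

*The eigenvector policy.* For a prefix $v$ of $\ell-1$ blocks and $i\le q$, put $\chi_{v,i}(x)=\mathbf 1\{x_{<\ell}=v\}\,x_{\ell,i}$. These functions are mutually orthogonal:

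- Incomparable prefixes give disjoint supports.
- Equal prefixes give distinct coordinate functions.
- If $v$ is a proper prefix of $w$, then $\chi_{v,i}$ is constant on the support of $\chi_{w,j}$, which sums to zero.

The covariance matrix of $f$ is $\sum_{v,i}\chi_{v,i}\chi_{v,i}^\top+a^2nI$, so the $\chi_{v,i}$ are eigenvectors. We can therefore write
$$f=\sum_{v,i}\theta_{v,i}\chi_{v,i}+f^\perp ,$$
where the coefficients $\theta_{v,i}$ are independent centered Gaussians of variance at least $1$. The remainder $f^\perp$ is centered and independent of them.

In round $\ell$, the policy $\pi$ measures the $q$ coefficients at $v=X_{<\ell}$ and takes their signs as the block $X_\ell$. Its output satisfies
$$\mathbb Ef(X)\ge n\sqrt{2/\pi}\ge0.797\,n.\tag{5}$$

*Procedures that evaluate.* Now let $X$ be the output of a procedure with at most $a^2nB/50$ evaluations, which is the budget in the theorem. By conditioning on its seed, we may take it to be deterministic. By adding evaluations, we may assume that it evaluates exactly $T=\lfloor a^2nB/50\rfloor+1$ distinct strings $x^1,\dots,x^T$, one of which is $X$. Note that
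$$T\le a^2nB/40\le n^3\le2^n .$$
Each $z_{x^t}$ is standard normal given all the $g_v$ and the earlier observations. Therefore
$$\mathbb E z_X\le\mathbb E\max_tz_{x^t}\le\sqrt{2\log T}.\tag{6}$$

Fix a prefix $v$ of $\ell-1$ blocks, and condition on all $g_w$ with $w\ne v$. An evaluation at a string $x$ that extends $v$ then reveals $\langle g_v,x_\ell\rangle$ with independent noise of variance $a^2n$. Other evaluations reveal nothing about $g_v$. The final conditional law of $g_v$ is $N(\hat g_v,\Lambda_v^{-1})$, where
$$\Lambda_v=I+\frac1{a^2n}\sum_{t:\ x^t_{<\ell}=v}x^t_\ell(x^t_\ell)^\top .$$
Since $X$ is determined by the observations, we may replace $g_v$ by $\hat g_v$ in $\mathbb E[\mathbf 1\{X_{<\ell}=v\}\langle g_v,X_\ell\rangle]$. Summing over $v$ gives
$$\mathbb E\langle g_{X_{<\ell}},X_\ell\rangle
=\mathbb E\langle\hat g_{X_{<\ell}},X_\ell\rangle
\le\sqrt{q\,\mathbb E\|\hat g_{X_{<\ell}}\|^2}.\tag{7}$$

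The successive conditional means of $g_v$ form a martingale with conditionally Gaussian increments. Their predictable covariances sum to $M_v=I-\Lambda_v^{-1}\preceq I$. Thus
$$\mathbb E\exp\big(\langle u,\hat g_v\rangle-\tfrac12u^\top M_vu\big)=1$$
for every $u\in\mathbb R^q$. Integrating over $u\sim N(0,I_q)$ shows that
$$L_v=\det(I+M_v)^{-1/2}\exp\Big(\tfrac12\,\hat g_v^\top(I+M_v)^{-1}\hat g_v\Big)$$
has mean $1$. Moreover,
$$\log L_v\ge\tfrac14\|\hat g_v\|^2-\tfrac12\operatorname{tr}M_v .$$

Call $v$ *visited* if some $x^t$ extends it. If $v$ is not visited, then $L_v=1$. It follows that $\mathbb E[L_v\mathbf 1\{v\text{ visited}\}]=\Pr(v\text{ visited})$. At most $T$ prefixes of each length are visited, and $X_{<\ell}$ is one of them. Hence $\mathbb EL_{X_{<\ell}}\le T$, and Jensen's inequality gives
$$\mathbb E\|\hat g_{X_{<\ell}}\|^2\le4\log T+2\,\mathbb E\operatorname{tr}M_{X_{<\ell}}.\tag{8}$$

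Let $T_\ell$ count the evaluated strings that first differ from $X$ in block $\ell$, so that $\sum_\ell T_\ell\le T$. These strings contribute to $\Lambda_{X_{<\ell}}$ a positive semidefinite matrix $A$ of trace $qT_\ell/(a^2n)$, and $\operatorname{tr}(I-(I+A)^{-1})\le\operatorname{tr}A$. All other contributions are multiples of $X_\ell X_\ell^\top$. Together they have rank at most one, so they decrease the trace of the inverse by at most $1$. Thus
$$\operatorname{tr}M_{X_{<\ell}}\le1+\frac{qT_\ell}{a^2n}.\tag{9}$$

Combine (6)–(9), and apply the Cauchy–Schwarz inequality to the sum over $\ell$. Using $\log T\le3\log n$, we obtain
$$\frac{\mathbb Ef(X)}n
\le\sqrt{\frac{4\log T+2}{q}+\frac{2T}{a^2nB}}+a\sqrt{\frac{2\log T}{n}}
\le\sqrt{0.1}+\sqrt{0.02}<0.458 .$$
By (5), the regret of this procedure exceeds that of $\pi$ by at least $0.339\,n$. By (4), this is more than $\varepsilon W$. ∎

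Theorem 3 and Corollary 1 follow from one lemma. The design in its proof nearly maximizes a Gram determinant, which is the noiseless form of the information gain criterion.

**Lemma 1** *Let $\Gamma$ be a set of vectors in a Hilbert space, and let $U$ be a subspace of dimension at most $n\le m$. Suppose positive weights $\omega(\psi)$ satisfy $\omega(\psi)\ge s_U(\psi)$ on $\Gamma$, and $\sup_\Gamma\|\psi\|/\omega(\psi)<\infty$. For every $\eta>0$, there are at most $m$ members of $\Gamma$ whose span $V$ satisfies*
$$s_V(\psi)\le(1+\eta)\,\kappa\,\omega(\psi)\quad\text{for all }\psi\in\Gamma .$$

**Proof.** The claim is immediate if $\Gamma$ spans at most $m$ dimensions. Otherwise, divide each vector by its weight, so that $\Gamma$ is bounded and $s_U\le1$ on $\Gamma$. The supremum of the Gram determinants of $m$ members is then positive and finite. Choose $\psi_1,\dots,\psi_m$ whose Gram determinant is within a factor $(1+\eta)^2$ of it, and let $V$ be their span.

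Take $\psi_0\in\Gamma\setminus V$, and let $K$ be the Gram matrix of $\psi_0,\dots,\psi_m$. Each diagonal entry of $K^{-1}$ is a Gram determinant of $m$ members, divided by $\det K$. Also $(K^{-1})_{00}=s_V(\psi_0)^{-2}$. Therefore
$$\operatorname{tr}K^{-1}\le(m+1)(1+\eta)^2\,s_V(\psi_0)^{-2}.\tag{10}$$

Put $d=m+1-n$. The space of $c\in\mathbb R^{m+1}$ with $\sum_ic_i\psi_i\perp U$ contains orthonormal vectors $c^1,\dots,c^d$. On this space, the quadratic form of $K$ agrees with that of the Gram matrix of the vectors $\psi_i-P_U\psi_i$. The latter matrix has trace at most $m+1$, so $\sum_j\langle c^j,Kc^j\rangle\le m+1$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}K^{-1}\ge\sum_{j=1}^d\langle c^j,K^{-1}c^j\rangle
\ge\sum_{j=1}^d\frac1{\langle c^j,Kc^j\rangle}\ge\frac{d^2}{m+1}.$$
Together with (10), this yields $s_V(\psi_0)\le(1+\eta)\kappa$. ∎

**Proof of Theorem 3.** Apply Lemma 1 with
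$$\omega(\psi)^2=s_U(\psi)^2+\eta\|\psi\|^2.\tag{11}$$
For (a), let $\Gamma$ consist of the nonzero $\phi_x$. For (b), let it consist of the nonzero contrasts. In each case let $S$ be the set of points that occur in the chosen vectors, so that $s_S\le s_V$. There are finitely many possible sets $S$, so one of them works along a sequence $\eta\to0$. This proves both bounds on $s_S$.

For the first inequality in (2), apply Sudakov–Fernique to the centered processes $\pm(f-\mu_S)(x)$ and $\pm\kappa(f-\mu_U)(x)$ on $\{+,-\}\times D$. Their increments have standard deviations $s_S(\psi)$ and $\kappa s_U(\psi)$, with $\psi\in\Psi$.

For the second, put $t=\sqrt{1-\kappa^{-2}}$ and $F=\mu_S+t(f-\mu_S)$. The two summands are independent. So for $\psi=\phi_x-\phi_y$,
$$\mathrm{Var}\big(F(x)-F(y)\big)=\|\psi\|^2-\frac{s_S(\psi)^2}{\kappa^2}
\ge\|\psi\|^2-s_U(\psi)^2=\mathrm{Var}\big(\mu_U(x)-\mu_U(y)\big).$$
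Both $F$ and $\mu_U$ have mean $\mu_0$. Sudakov–Fernique and convexity of the maximum give
$$\mathbb E\max\mu_U\le\mathbb E\max F\le(1-t)\,\mathbb E\max\mu_S+t\,\mathbb E\max f .$$
This rearranges to $(1-t)\,r(S)\le r(U)$.

It remains to show that $\kappa$ is optimal in (a). Let $|D|=m+1$. By the Schur–Horn theorem, there is an orthogonal projection $P$ of rank $n$ with constant diagonal $n/(m+1)$. Take the covariance matrix
$$K=\lambda P+\kappa(I-P),\qquad\lambda>0 .$$
Measuring $Pf$ leaves variance $\kappa(1-n/(m+1))=1$ at every point. Any $m$ evaluations omit some point $x$, where the posterior variance is at least
$$\frac1{(K^{-1})_{xx}}=\Big(\frac{n}{\lambda(m+1)}+\kappa^{-2}\Big)^{-1}.$$
This tends to $\kappa^2$ as $\lambda\to\infty$. ∎

**Proof of Corollary 1.** Fix $U$ of dimension at most $n$ in the Gaussian Hilbert space generated by the centered process and measurements. Apply Lemma 1 to the nonzero contrasts, with the weights (11), to obtain a set $S$ of at most $2m$ points.

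These weights are the standard deviations of the sums and differences of the process $f-\mu_U+\sqrt\eta\,f'$, where $f'$ is an independent copy of $f-\mu_0$. Write $e_p(\cdot)$ for the error after a given design, and $e_p(\emptyset)$ for the error of the prior mean. Then
$$e_p(S)\le(1+\eta)\,\kappa\,\big(e_p(U)+\sqrt\eta\,e_p(\emptyset)\big).$$
For $p=\infty$, this follows from Sudakov–Fernique on increasing finite subsets of a countable dense set. For $p<\infty$, it follows from the pointwise variance bound and Minkowski's inequality. The quantity $e_p(\emptyset)$ is finite, because the supremum of a continuous Gaussian process on a compact space has all moments. Let $\eta\to0$ and take the infimum over $U$. ∎
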